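# A SHORT PROOF OF THE OPERATION COUNTS FOR ESTIMATING THE DISTANCE TO UNCONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Mengi, Overton, Xia, and Zhu showed that a trisection step for the distance to uncontrollability of a generic system of order $n$ costs $O(n^5)$ operations in the worst case and $O(n^4)$ on average. They assume that a closest eigenvalue can be found with a bounded number of shifted solves, and their average treats the eigenvalues of an auxiliary matrix as independent uniform points in a disk. We give a shorter proof under the same assumptions and with the same constants. The integral recurrence and its inductive solution are replaced by the deletion of one eigenvalue and the Cauchy–Schwarz inequality. The argument also bounds the second moment of the number of shifts.

**Key words.** distance to uncontrollability, trisection, real eigenvalue extraction, average case analysis, Sylvester equation

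**AMS subject classifications.** 65F15, 93B05, 68W40

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$ with $m\le n$. The distance to uncontrollability of the system $\dot x=Ax+Bu$, due to Paige [11], is the norm of the smallest perturbation of $(A,B)$ that destroys controllability. Eising [5] proved that it equals

$$\tau(A,B)=\min_{\lambda\in\mathbb C}\sigma_n([A-\lambda I\ \ B]),\tag{1.1}$$

where $\sigma_n$ is the $n$th largest singular value.

Gu [6] found a test that establishes either an upper or a lower bound on $\tau(A,B)$. Burke, Lewis, and Overton [3] used it in a trisection method that reaches any given accuracy. The test needs the real eigenvalues of a problem of order $2n^2$, which cost $O(n^6)$ operations with a dense solver. Gu, Mengi, Overton, Xia, and Zhu [7] reduced this cost by a divide and conquer search of the real axis; see also [8]. Mitchell later carried that search over to Kreiss constants [9] and proposed an alternative based on interpolation [10].

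The main result of [7] concerns the number $X$ of closest eigenvalue computations made by the search on a matrix of order $q$. In the worst case $X\le 2q+1$. Suppose now that the eigenvalues are independent and uniform in a disk about the origin that contains the search interval $(-D,D)$, and let $N$ of them have modulus less than $D$. Then [7, Corollary 3.5]

$$E(X\mid N=j)\le c\sqrt{j+f}-1\qquad\text{for all }c\ge\sqrt{12},\ f\in[4/c^2,1/3].\tag{1.2}$$

The counts $O(n^5)$ and $O(n^4)$ follow on taking $q=2n^2$. The only proof of (1.2) known to us is that of [7]. It determines the conditional distribution of the eigenvalues passed to each subproblem, proves scale invariance, derives an integral recurrence with binomial weights, and bounds its solution by concavity and induction.

In this paper we prove, under the same hypotheses, the stronger inequality

$$E\big((X+1)^2\mid N=j\big)\le 12j+4.\tag{1.3}$$

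An eigenvalue that causes a split at depth $d$ of the recursion is given weight $2^d$. For every spectrum, $(X+1)^2$ is at most $4$ plus $12$ times the total weight. Running the search with one eigenvalue deleted shows that this eigenvalue has expected weight at most $1$. No recurrence is needed, and we never condition on the progress of the search.

The algorithm, the Sylvester reduction, and the use of a binary tree are from [7], whose proof also exploits the halving of the intervals. Deleting one random point is a familiar device in geometric probability, as in Efron's identity [4] and backwards analysis [13]. The first identity in (3.2) below is Kraft's equality.

Section 2 recalls how a trisection step becomes a real eigenvalue problem. Section 3 analyzes the search, with the new proof in subsection 3.3. Section 4 adds a bound for dependent eigenvalues.

## 2. Trisection and the verification scheme.

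This section contains known material from [3, 6, 7]. It is needed only to convert bounds on $X$ into operation counts.

**2.1. Trisection.** We quote one earlier theorem. It explains what the test proves and plays no part in the counting.

THEOREM 2.1 (Gu [6, Theorem 3.1]). *If $\eta>0$ and $\tau(A,B)\le\delta-\eta/2$, then there are real $\alpha,\beta$ such that $\delta$ is a singular value of both $[A-(\alpha+\beta i)I\ \ B]$ and $[A-(\alpha+\eta+\beta i)I\ \ B]$.*

Suppose $\tau(A,B)\in[l,u]$ with $0\le l<u$, and put $\eta=\frac23(u-l)$ and $\delta=l+\eta$. If such a pair $(\alpha,\beta)$ exists, then $\tau(A,B)\le\delta$ by (1.1). If none exists, then $\tau(A,B)>\delta-\eta/2$. Deciding which case holds is one *trisection step*, and it multiplies the length of the enclosing interval by $\frac23$.

**2.2. The eigenvalue problem.** For real $\alpha$ define

$$H(\alpha)=\begin{pmatrix}-(A^*-\alpha I)&\delta I\\ BB^*/\delta-\delta I&A-\alpha I\end{pmatrix}=H(0)+\alpha G,\qquad G=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

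With $\lambda=\alpha+\beta i$, the equation $H(\alpha)\binom zx=\beta i\binom zx$ is equivalent to

$$\delta x=(A-\lambda I)^*z,\qquad \big((A-\lambda I)(A-\lambda I)^*+BB^*\big)z=\delta^2z.$$

So the step must decide whether $H(\alpha)$ and $H(\alpha+\eta)$ have a common imaginary eigenvalue for some real $\alpha$.

Recall that $Z\mapsto F_1Z+ZF_2$ is singular exactly when $F_1$ and $-F_2$ share an eigenvalue. Otherwise it can be inverted on a given right-hand side at cubic cost [1]. On $2n\times2n$ matrices let

$$\Phi_\alpha(Z)=H(\alpha)Z+ZH(\alpha+\eta)^*,\qquad M(Z)=-\tfrac12G\,\Phi_0(Z),$$

and let $P$ set the two off-diagonal $n\times n$ blocks to zero. Since $GZ+ZG=2G\,P(Z)$,

$$-\tfrac12G\,\Phi_\alpha=M-\alpha P.\tag{2.1}$$

Partition $M$ according to the block diagonal part ($d$) and the block off-diagonal part ($o$) of $Z$. Then

$$M_{oo}(Z_{12},Z_{21})=\tfrac12\big(A^*Z_{12}-Z_{12}(A^*-\eta I),\ AZ_{21}-Z_{21}(A-\eta I)\big).$$

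As in [7], we make the generic assumption that no two eigenvalues of $A$ differ by $\eta$. Then $M_{oo}$ is invertible, and

$$\mathcal A=M_{dd}-M_{do}M_{oo}^{-1}M_{od}$$

is the matrix of order $2n^2$ in [7, (3.8)].

LEMMA 2.2. *A real $\alpha$ is an eigenvalue of $\mathcal A$ if and only if $H(\alpha)$ and $-H(\alpha+\eta)^*$ share an eigenvalue. For every other real $\alpha$ and every block diagonal $Y$, we have $(\mathcal A-\alpha I)^{-1}Y=P(Z)$, where $\Phi_\alpha(Z)=-2GY$.*

*Proof.* The Schur complement of $M_{oo}$ in $M-\alpha P$ is $\mathcal A-\alpha I$. Both claims therefore follow from (2.1). ∎

An imaginary eigenvalue of $H(\alpha+\eta)$ is also an eigenvalue of $-H(\alpha+\eta)^*$. Hence the step need only examine the real eigenvalues $\alpha$ of $\mathcal A$.

## 3. Real eigenvalue search.

**3.1. Divide and conquer.** Let $\mathcal X\in\mathbb C^{q\times q}$ have eigenvalues $\lambda_1,\dots,\lambda_q$. The following is Algorithm 4 of [7].

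---

**Algorithm 1** Divide and conquer search

**Call:** $\Lambda\leftarrow$ `Search`$(\mathcal X,L,U)$.
**Input:** $\mathcal X$ and real numbers $L<U$.
**Output:** The set $\Lambda$ of eigenvalues of $\mathcal X$ in $(L,U)$.

1. Set $\nu\leftarrow(L+U)/2$ and $\rho\leftarrow(U-L)/2$.
2. Compute an eigenvalue $\lambda$ closest to $\nu$, and set $r\leftarrow\min(\rho,|\lambda-\nu|)$.
3. If $r=\rho$, return the empty set.
4. Otherwise return those of $\nu\pm r$ that are eigenvalues, together with `Search`$(\mathcal X,L,\nu-r)$ and `Search`$(\mathcal X,\nu+r,U)$.

---

We have adjusted two boundary cases, both of probability zero in the random model. First, we stop when $|\lambda-\nu|=\rho$. The test printed in [7] is strict, which would recurse forever once a real eigenvalue is an endpoint; the example after [7, Theorem 3.2] uses our convention. Second, step 4 checks both points $\nu\pm r$, so that a tie cannot hide a real eigenvalue. This check changes no shift.

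Let $X$ be the number of calls made in searching $(-D,D)$, including the first. In the proofs we rescale so that $D=1$.

The calls form a binary tree $T$. A call $v$ has parameters $\nu_v,\rho_v,r_v$ and a depth $d_v$, which is $0$ at the root. A call that reaches step 4 is a *split*, and it *uses* the eigenvalue it computed. Any other call is a *leaf*. Define the *disk* and the *cell* of $v$ by

$$\Delta_v=\{z\in\mathbb C:|z-\nu_v|<\rho_v\},\qquad K_v=\{z\in\Delta_v:|z-\nu_v|\le r_v\}.$$

The cell has area $\pi r_v^2$. The cell of a split contains the eigenvalue that the split uses.

**3.2. The worst case.**

LEMMA 3.1. *Let $D=1$. No eigenvalue is used twice, the tree $T$ is finite, and the cells partition $(-1,1)$ when intersected with the real axis. Moreover,*

$$r_v\le2^{-d_v}\quad\text{for all }v,\qquad\sum_{v\in T}r_v=1.\tag{3.1}$$

*Proof.* The disks of the two children of a split $v$ have centers $\nu_v\pm(\rho_v+r_v)/2$ and radius $(\rho_v-r_v)/2$. Thus these two disks and $K_v$ are disjoint subsets of $\Delta_v$, and together they cover $\Delta_v\cap\mathbb R$.

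It follows that all cells are disjoint. So no eigenvalue is used twice, there are at most $q$ splits, and $T$ is finite. Since $K_v=\Delta_v$ at a leaf, the cells cover $(-1,1)$, and comparing lengths gives $\sum_v 2r_v=2$. Finally, a child has at most half the radius of its parent, so $r_v\le\rho_v\le2^{-d_v}$. ∎

THEOREM 3.2 (worst case). *Algorithm 1 returns exactly the eigenvalues in $(-D,D)$, and $X\le2q+1$.*

*Proof.* An eigenvalue in $(-1,1)$ lies in some cell $K_v$. It lies in $\Delta_v$, so $v$ is a split. It cannot be closer than $r_v$ to $\nu_v$, so it is one of $\nu_v\pm r_v$ and is returned. A tree with $s$ splits has $s+1$ leaves, and therefore $X=2s+1\le2q+1$. ∎

**3.3. The average case.** The tree $T$ depends only on the points $\lambda_i$. It is defined, and Lemma 3.1 holds, for any finite list of points. For the empty list, $T$ is a single leaf with $r=\rho$.

THEOREM 3.3 (average case). *Let $\lambda_1,\dots,\lambda_q$ be independent and uniform in the disk $|z|<\mu$, where $\mu\ge D$, and let $N$ of them satisfy $|\lambda_i|<D$. Whenever $N=j$ has positive probability,*

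$$E\big((X+1)^2\mid N=j\big)\le12j+4.$$

*Consequently, for all $c\ge\sqrt{12}$ and $f\ge4/c^2$,*

$$E(X\mid N=j)\le\sqrt{12j+4}-1\le c\sqrt{j+f}-1.$$

*Proof.* Take $D=1$, and condition on which $j$ eigenvalues lie in the unit disk. The others affect no $r_v$ and may be discarded. We are left with independent uniform points $\lambda_1,\dots,\lambda_j$ in the unit disk. Put $w_i=2^{d_v}$ if a split $v$ uses $\lambda_i$, and $w_i=0$ if none does.

*The weights bound the number of calls.* A split at depth $d$ replaces one leaf of depth $d$ by two of depth $d+1$. This preserves the sum of $2^{-d_\ell}$ over the leaves $\ell$, and it raises the sum of $2^{d_\ell}$ by $3\cdot2^d$. Both sums are $1$ for the root alone, so

$$\sum_\ell2^{-d_\ell}=1,\qquad\sum_\ell2^{d_\ell}=1+3\sum_{i=1}^jw_i.\tag{3.2}$$

There are $(X+1)/2$ leaves. By the Cauchy–Schwarz inequality,

$$(X+1)^2\le4\Big(\sum_\ell2^{-d_\ell}\Big)\Big(\sum_\ell2^{d_\ell}\Big)=4+12\sum_{i=1}^jw_i.\tag{3.3}$$

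*Each weight has mean at most $1$.* Fix all the points except $\lambda_i$. Let $T'$ be the tree for these $j-1$ points, with radii $r'_v$ and cells $K'_v$.

Suppose that a split $v$ of $T$ uses $\lambda_i$. Every proper ancestor of $v$ uses another point, so it splits in the same way when $\lambda_i$ is deleted. Hence $v$ also occurs in $T'$, with the same interval and depth. Deleting a point cannot decrease the distance from $\nu_v$ to the list, so $r'_v\ge r_v$ and $\lambda_i\in K'_v$. In all cases, therefore,

$$w_i\le\sum_{v\in T'}2^{d_v}\,\mathbf 1\{\lambda_i\in K'_v\}.$$

The tree $T'$ does not depend on $\lambda_i$, which falls in $K'_v$ with probability $(r'_v)^2$. Integrating over $\lambda_i$ and applying (3.1) to $T'$ gives

$$E\big(w_i\mid\lambda_k,\ k\ne i\big)\le\sum_{v\in T'}2^{d_v}(r'_v)^2\le\sum_{v\in T'}r'_v=1.$$

Taking expectations in (3.3) proves the first claim. The second follows from $(E(X+1))^2\le E((X+1)^2)$ and $c^2(j+f)\ge12j+4$. ∎

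**3.4. The cost of a trisection step.** We adopt the cost model of [7]. Arithmetic is exact, and a dense eigenvalue computation has cost cubic in the order of the matrix. Finding an eigenvalue of $\mathcal A$ closest to a real shift $\nu$ takes a bounded number of applications of $(\mathcal A-\nu I)^{-1}$.

COROLLARY 3.4. *Suppose that no two eigenvalues of $A$ differ by $\eta$, and that an interval $(-D,D)$ containing the real eigenvalues of $\mathcal A$ is given. In this cost model a trisection step takes $O(n^5)$ operations. If the spectrum of $\mathcal A$ is modeled as in Theorem 3.3, the average is $O(n^4)$.*

*Proof.* Apply Algorithm 1 to $\mathcal A$, without forming this matrix. By Lemma 2.2, a shifted solve and a test of whether a real number is an eigenvalue each cost $O(n^3)$. So each call costs $O(n^3)$. At most $X$ real eigenvalues $\alpha$ are returned, and comparing the spectra of $H(\alpha)$ and $H(\alpha+\eta)$ costs $O(n^3)$ for each. The total is $O(n^3X)$. With $q=2n^2$, Theorem 3.2 gives $X\le4n^2+1$, and Theorem 3.3 gives $E(X)\le\sqrt{24n^2+4}-1<5n$. ∎

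## 4. Concluding remarks.

**4.1. Dependent eigenvalues.** The authors of [7] caution that the Kronecker structure of $\mathcal A$ may prevent its eigenvalues from being independent and uniform. Independence is not needed for the order $\sqrt q$. The following supplement combines Lemma 3.1 with the Bruss–Robertson–Steele inequality [2, 14], proved pointwise as in Rogers [12].

PROPOSITION 4.1. *If each $y_i=|\operatorname{Im}\lambda_i|/D$ has a density bounded by $\kappa$, then $E(X)\le1+\sqrt{8\kappa q}$, whatever the joint distribution of the eigenvalues.*

*Proof.* Take $D=1$. If $v$ uses $\lambda_i$, then $y_i\le r_v$. By (3.1), the $y_i$ of the used eigenvalues sum to at most $1$. For any $t>0$, the number of splits therefore satisfies

$$s=\sum_{\lambda_i\text{ used}}\Big(\frac{y_i}t+1-\frac{y_i}t\Big)\le\frac1t+\sum_{i=1}^q\max\Big(1-\frac{y_i}t,\,0\Big).$$

Thus $E(s)\le1/t+\kappa qt/2$. Choose $t=\sqrt{2/(\kappa q)}$ and use $X=2s+1$. ∎

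If each eigenvalue is uniform in $|z|<D$, then $\kappa=4/\pi$ and $E(X)\le1+\sqrt{32q/\pi}$. This improves on (1.2) for large $q$, though not for small $q$.

**4.2. Scope of the analysis.** As in [7], the averages are taken over a model of the spectrum of $\mathcal A$, not over a distribution of pairs $(A,B)$. The bounded number of solves per shift remains an assumption, and rounding errors are not considered.
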